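# Convergence Rates of the Modified Subgradient Method and the Geometry of the Augmenting Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gasimov's modified subgradient method for the sharp Lagrangian dual of a nonconvex problem whose constraints take values in an arbitrary Banach space. As in the original convergence theorem, the stepsize uses the optimal dual value and the subproblems are solved exactly. On problems that have a dual solution, the worst-case convergence of the dual values, taken over all admissible choices in the method, is of one of three types. It is geometric if the space is Q-convex. It is $o(1/k)$, and no better, if the space has only an asymptotic form of this property. In all other spaces it can be arbitrarily slow on compact problems and can fail on noncompact ones. For $m$ constraints, any norm and the original stepsize, the asymptotic ratio on problems with a dual solution is at most $e^{-0.297/(m+1)}$. For the $\ell_1$ and $\ell_\infty$ norms with $m\ge2$, the worst-case ratio is at least $e^{-0.337/m}$. In Q-convex spaces we also give error estimates that require no dual solution.

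**Key words:** Nonconvex programming; Sharp augmented Lagrangian; Subgradient method; Rate of convergence; Q-convex space

**Mathematical Subject Classifications:** 90C26; 90C48; 46B20

## 1. Introduction

Throughout, $Y\neq\{0\}$ is a real Banach space with norm $\|\cdot\|$, its dual $Y^*$ has norm $\|\cdot\|_*$, and $\langle y,u\rangle$ is the pairing between them. Given a nonempty subset $S$ of a topological linear space and maps $f_0:S\to\mathbb R$ and $f:S\to Y$, consider the problem

$$(P)\qquad \text{minimize } f_0(x)\quad\text{subject to } x\in S,\ f(x)=0 .$$

Its sharp Lagrangian (Rockafellar and Wets, 1998) and its dual function are

$$L(x,u,c)=f_0(x)+c\|f(x)\|-\langle f(x),u\rangle,\qquad H(u,c)=\inf_{x\in S}L(x,u,c).$$

The dual problem $(P^*)$ is to maximize $H$ over $Y^*\times\mathbb R_+$. We always assume that its value $\bar H$ is finite. We call $(P)$ *compact* if $S$ is compact, $f_0$ and $f$ are continuous, and a feasible point exists. In that case $\bar H=\inf P$ (Gasimov, 2002, Theorem 4).

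For a compact problem with Euclidean $Y$, Gasimov (2002) takes a minimizer $x_k$ of $L(\cdot,u_k,c_k)$ and sets

$$u_{k+1}=u_k-s_kf(x_k),\qquad c_{k+1}=c_k+(s_k+\varepsilon_k)\|f(x_k)\| . \tag{1}$$

Write $\delta_k=\bar H-H(u_k,c_k)$. His main result, Theorem 9, states that $\delta_k\to0$ for the following stepsizes, which are of the type introduced by Polyak (1969):

$$s_k=\frac{\delta_k}{5\|f(x_k)\|^2},\qquad 0<\varepsilon_k<s_k . \tag{2}$$

The proof follows the Euclidean distance to a dual solution. It yields $\sum\delta_k^2<\infty$, and hence $\delta_k=o(k^{-1/2})$.

The theorem has been developed in several directions. Burachik et al. (2006) obtained dual convergence results, a condition for the existence of a dual solution, and convergence of an auxiliary primal sequence. Burachik, Kaya and Mammadov (2010) admitted inexact subproblems. These two papers are the closest to ours. Stepsizes other than (2) can give primal convergence or finite termination; see Burachik, Iusem and Melo (2010) and Romero et al. (2024). Such stepsizes were studied for constraints with values in a Hilbert space by Burachik, Iusem and Melo (2013) and by Burachik and Liu (2023). Dolgopolik (2024) gave a general convergence theory for augmented Lagrangian methods in normed spaces. For the existence of dual solutions, see Peng et al. (2026).

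The sharp Lagrangian makes sense for every norm. The $\ell_1$ and $\ell_\infty$ norms keep mixed-integer linear subproblems linear, while $L^1$ and $C[0,1]$ are natural for functional constraints. The distance argument is not available for these norms. To our knowledge, the behaviour of the rule (2) in such spaces has not been determined.

The purpose of this paper is to determine it for every Banach space. In the update of $u_k$ we replace $f(x_k)$ by an element of its image under the duality mapping, which changes nothing in the Euclidean case. For problems with a dual solution we prove the following, in terms of two properties $(Q)$ and $(Q_\infty)$ of the unit ball defined in Section 2.

- If $\dim Y=m$, then $\delta_k=O(e^{-0.297k/(m+1)})$, whatever the norm. For $\ell_1^m$ and $\ell_\infty^m$ with $m\geq 2$, the bound $O(e^{-0.337k/m})$ is false in general.
- Geometric convergence is guaranteed if and only if $Y$ has $(Q)$.
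- The rate $o(1/k)$ is guaranteed if and only if $Y$ has $(Q_\infty)$, and the same is true of norm convergence of $(u_k,c_k)$. Without $(Q)$ this rate cannot be improved.
- Without $(Q_\infty)$, compact problems still satisfy $\delta_k\to0$, but the convergence can be arbitrarily slow. On noncompact problems it can fail.

Here "guaranteed" refers to all choices that the method permits, including all $\varepsilon_k\in(0,s_k)$. The upper rate estimates need no compactness, continuity or error bound. The classification is reminiscent of the dichotomy between linear and arbitrarily slow convergence for alternating projections (Bauschke et al., 2009), although here an intermediate class appears.

## 2. Duality and the geometry of the norm

Fix a starting point $(u_1,c_1)\in Y^*\times\mathbb R_+$ at which $H$ is finite, and put

$$\omega(c)=\bar H-H(u_1,c_1+c),\qquad c\ge0 .$$

**LEMMA 1.** *The function $\omega$ is nonnegative and tends to $0$ as $c\to\infty$. If $(\bar u,\bar c)$ solves $(P^*)$, then $\omega(D)=0$ for $D=\max\{0,\ \bar c-c_1+\|\bar u-u_1\|_*\}$.*

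*Proof.* If $c_1+c\ge c'+\|u-u_1\|_*$, then $L(\cdot,u_1,c_1+c)\ge L(\cdot,u,c')$. Hence $0\le\omega(c)\le\bar H-H(u,c')$, and both assertions follow. □

A *pair* is an element $(e,v)\in Y\times Y^*$ with $\|e\|=\|v\|_*=\langle e,v\rangle=1$. A *chain* is a finite or infinite sequence of pairs $(e_i,v_i)$. For a chain we write

$$K_{ij}=1+\langle e_j,v_i\rangle .$$

Thus $0\le K_{ij}\le2$ and $K_{ii}=2$. Let $B$ be the closed unit ball of $Y$. We use two properties.

$(Q)$ There are $n\ge2$ and $\eta>0$ such that, for any $y_1,\dots,y_n\in B$, some $i<n$ satisfies $\operatorname{dist}(y_i,\operatorname{co}\{y_{i+1},\dots,y_n\})\le2-\eta$.

$(Q_\infty)$ No infinite sequence $(y_i)$ in $B$ satisfies $\operatorname{dist}(y_i,\operatorname{co}\{y_j:j>i\})\to2$.

Clearly $(Q)$ implies $(Q_\infty)$. Property $(Q)$ is a formulation of the Q-convexity of Amir and Franchetti (1984). We need only the definition just given.

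**LEMMA 2.** (a) *$Y$ has $(Q)$ if and only if there are $n\ge2$ and $\eta>0$ such that every chain of length $n$ has $K_{ij}\ge\eta$ for some $i<j$.*

(b) *$Y$ fails $(Q_\infty)$ if and only if some infinite chain satisfies $\sup_{j>i}K_{ij}\to0$ as $i\to\infty$.*

*Proof.* If $K_{ij}\le\eta$ for all $j>i$, then $\langle e_i-y,v_i\rangle\ge2-\eta$ for all $y\in\operatorname{co}\{e_j:j>i\}$. So chains with small $K_{ij}$ give sequences that violate $(Q)$ or $(Q_\infty)$, respectively.

For the converse we use the theorem of Bollobás (1970): for each $\tau>0$ there is $\eta>0$ such that, whenever $y\in B$, $\|w\|_*=1$ and $\langle y,w\rangle>1-\eta$, some pair $(e,v)$ satisfies $\|e-y\|<\tau$ and $\|v-w\|_*<\tau$.

Suppose that $\operatorname{dist}(y_i,\operatorname{co}\{y_j:j>i\})>2-\eta_i$. Separation gives a unit functional $w_i$ with $\langle y_i-y_j,w_i\rangle>2-\eta_i$ for all $j>i$. Hence

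$$\langle y_i,w_i\rangle>1-\eta_i,\qquad \langle y_j,w_i\rangle<-1+\eta_i\quad(j>i).$$

For small $\eta_i$, replace $(y_i,w_i)$ by a pair within distance $\tau_i$ in each component, where $\tau_i\to0$ as $\eta_i\to0$. Then $K_{ij}\le\eta_i+\tau_i+\tau_j$ for $j>i$. This gives the required chains, once we discard the last vector in case (a) and finitely many initial vectors in case (b). □

The next lemma takes the place of the Euclidean distance argument.

**LEMMA 3.** *Let $Y$ have $(Q_\infty)$. If an infinite chain and numbers $t_i>0$ satisfy $M:=\sup_j\sum_{i<j}t_iK_{ij}<\infty$, then $\sum t_i<\infty$.*

*Proof.* Suppose that $\sum t_i=\infty$. Take a free ultrafilter $\mathcal U$ on $\mathbb N$, and for a bounded sequence $b$ define

$$E(b)=\lim_{n\to\mathcal U}\ \frac{\sum_{j\le n}t_jb_j}{\sum_{j\le n}t_j}.$$

The functional $E$ is linear and positive, and $E(1)=1$. Moreover, $E(b)=0$ whenever $\sum t_j|b_j|<\infty$. In particular, $E$ is unaffected by changing finitely many terms.

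Let $\kappa_i=E((K_{ij})_j)\in[0,2]$. For each $N$ we have $\sum_{i\le N}t_iK_{ij}\le M$ for all $j>N$, so $\sum_{i\le N}t_i\kappa_i\le M$. Therefore $E(\kappa)=0$.

We now select $i_1<i_2<\cdots$ with $\kappa_{i_l}\le8^{-l}$ and $K_{i_hi_l}\le2^{-h}$ for $h<l$. Given $i_1,\dots,i_{l-1}$, the nonnegative sequence

$$b_j=8^l\kappa_j+\sum_{h<l}2^hK_{i_hj}$$

has $E(b)\le\sum_{h<l}4^{-h}<1$. Hence $b_j<1$ for infinitely many $j$, and any such $j$ beyond the indices already selected serves as $i_l$. The selected chain contradicts Lemma 2(b). □

**EXAMPLE 1.** Every finite-dimensional space has $(Q)$, since its ball contains only a bounded number of points at mutual distances at least $1$. Every uniformly convex space, such as $L^p$ with $1<p<\infty$, also has $(Q)$. Indeed, if $K_{12},K_{13},K_{23}<\eta$, then $\|e_2+e_3\|>2-2\eta$ and $\|e_2-e_3\|>2-\eta$, which is impossible for small $\eta$.

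In a Hilbert space, the condition of Lemma 2(a) holds with $(n,\eta)=(3,\frac12)$, because $\|e_1+e_2+e_3\|^2\ge0$. For $Y=\mathbb R$ it holds with $(n,\eta)=(3,2)$.

**EXAMPLE 2.** The $\ell_2$-sum of the spaces $\ell_1^n$, $n\ge1$, fails $(Q)$, as the coordinate vectors of $\ell_1^n$ show. It does have $(Q_\infty)$. Any sequence in $B$ has a subsequence $(y_j)$ that converges in each block to some $y\in B$. For each fixed $z$ we then have $\|y_j-z\|^2-\|y_j-y\|^2\to\|y-z\|^2$. Taking $z=0$ and then $z=y_i$ gives $\limsup_i\limsup_j\|y_i-y_j\|\le\sqrt2$.

**EXAMPLE 3.** The coordinate vectors show that $\ell_1$ fails $(Q_\infty)$. The vectors $(-1,\dots,-1,1,0,0,\dots)$ show the same for $c_0$. Hence $L^1[0,1]$, $\ell_\infty$ and $C[0,1]$ fail $(Q_\infty)$, since each contains one of these spaces isometrically.

## 3. Solving the dual problem

### 3.1. SUBGRADIENT METHOD

Fix $\lambda\in(0,2/5)$. This is the range of stepsizes in Theorem 8 of Gasimov (2002).

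**Initialization Step.** Take $(u_1,c_1)\in Y^*\times\mathbb R_+$ and set $k=1$.

**Main Step 1.** Find a minimizer $x_k$ of $L(\cdot,u_k,c_k)$ over $S$. If $\delta_k=0$, stop: $(u_k,c_k)$ solves $(P^*)$.

**2.** Put $r_k=\|f(x_k)\|$ and $e_k=f(x_k)/r_k$, and choose $v_k$ so that $(e_k,v_k)$ is a pair. With $s_k=\lambda\delta_k/r_k^2$ and any $\varepsilon_k\in(0,s_k)$, set

$$u_{k+1}=u_k-s_kr_kv_k,\qquad c_{k+1}=c_k+(s_k+\varepsilon_k)r_k . \tag{3}$$

Increase $k$ by one and return to Step 1.

In Step 2 we have $r_k>0$, since $f(x_k)=0$ would give $\bar H\le f_0(x_k)=H(u_k,c_k)$. For Euclidean $Y$ and $\lambda=1/5$, the update is exactly (1)–(2).

A *run* is an infinite sequence generated by the method. In speaking of a run we therefore assume that the subproblems met along it have solutions, which is automatic for compact problems. The pairs $(e_k,v_k)$ of a run form a chain. We write

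$$t_k=\frac{\delta_k}{r_k},\qquad \theta_k=\frac{\varepsilon_k}{s_k},\qquad T_k=\max_{j\le k}t_j,\qquad R=\sup_kr_k,$$

and $g_k(x)=\bar H-L(x,u_k,c_k)$. Then $\delta_k=g_k(x_k)=\max_Sg_k$, and (3) gives

$$g_k(x)-g_{k+1}(x)=\lambda t_k\big[(1+\theta_k)\|f(x)\|+\langle f(x),v_k\rangle\big]. \tag{4}$$

This quantity lies between $\lambda\theta_kt_k\|f(x)\|$ and $3\lambda t_k\|f(x)\|$.

**LEMMA 4.** *In every run, $\delta_k$ is strictly decreasing, $R$ is finite, and*

$$\lambda r_j\sum_{i=k}^{j-1}t_i(\theta_i+K_{ij})\le\delta_k-\delta_j\qquad(k<j), \tag{5}$$

$$\delta_j+\lambda r_j\sum_{i<j}t_iK_{ij}\le\omega(c)+cr_j\qquad(j\geq 1,\ c\ge0). \tag{6}$$

*Moreover, for any $k$ and any $A>0$,*

$$\delta_k\le AT_k\quad\Longrightarrow\quad\delta_k\le\omega(c)+Ac\ \text{ for all }c\ge0 . \tag{7}$$

*Proof.* By (4), the left side of (5) equals $g_k(x_j)-\delta_j$, and $g_k(x_j)\le\delta_k$. This proves (5) and the strict decrease. Taking $k=1$ gives $r_j\le\delta_1/(\lambda\theta_1t_1)$ for $j>1$, so $R<\infty$.

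Similarly, the left side of (6) is at most

$$g_1(x_j)=\bar H-L(x_j,u_1,c_1+c)+cr_j\le\omega(c)+cr_j .$$

For (7), we may assume that $\delta_k>\omega(c)$. For $j\le k$, (6) gives

$$t_j\big(1-\omega(c)/\delta_k\big)\le t_j\big(1-\omega(c)/\delta_j\big)\le c .$$

Hence $\delta_k-\omega(c)\le AT_k(1-\omega(c)/\delta_k)\le Ac$. □

### 3.2. CONVERGENCE THEOREMS

We begin with finitely many constraints. The proof moves backwards through the run and exchanges subgradients into a basis while following its determinant. Determinant-increasing exchanges are a familiar device, used for instance for the barycentric spanners of Awerbuch and Kleinberg (2008). Here (5) forces the determinant to grow.

**THEOREM 1.** *Let $\dim Y=m$, with an arbitrary norm, and let $q_m\in(0,1)$ be the root of $2\lambda q^{m+1}=(m+1)(1-q)$. Then every run satisfies*

$$\delta_k\le\omega(c)+(1+2\lambda k)\,Rc\,q_m^k\qquad(k\ge1,\ c\ge0).$$

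*In particular, $\delta_k\le(1+2\lambda k)RD\,q_m^k$ if a dual solution exists. Furthermore, $q_m\le e^{-\gamma/(m+1)}$, where $\gamma e^\gamma=2\lambda$. For $\lambda=1/5$ we have $\gamma>0.297$.*

*Proof.* Fix $k$ and put

$$d=m+1,\qquad T=T_k,\qquad \sigma=\frac{\delta_k}{(1+2\lambda k)T}.$$

Then $0<\sigma<r_k\le R$. In the $d$-dimensional space $Z=Y\times\mathbb R$, consider the vectors $z_j=(f(x_j),r_j)$ and the linear functionals $w_i(y,r)=\lambda t_i(r+\langle y,v_i\rangle)$. They satisfy

$$w_i(z_j)=\lambda t_ir_jK_{ij}\ge0,\qquad w_i(z_i)=2\lambda\delta_i .$$

Let $C=B\times[-1,1]$, so that $|w_i|\le2\lambda T$ on $C$. Fix a determinant on $Z$, and choose $b_1,\dots,b_d\in C$ maximizing $V=|\det(b_1,\dots,b_d)|$. Then $V>0$.

Start from the basis $\sigma b_1,\dots,\sigma b_d$ and perform stages $i=k,k-1,\dots,1$. At stage $i$, let $a_1,\dots,a_d$ be the current basis, write $z_i=\sum_l\alpha_la_l$, and put

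$$W_i=\sum_{l=1}^d|w_i(a_l)| .$$

Applying $w_i$ to $z_i$ gives $2\lambda\delta_i\le W_i\max_l|\alpha_l|$, so $W_i>0$. Replace by $z_i$ a vector $a_l$ for which $|\alpha_l|$ is largest. The result is again a basis, and the absolute value of the determinant is multiplied by at least $2\lambda\delta_i/W_i$.

The initial absolute determinant is $\sigma^dV$. The final one is at most $R^dV$, because all vectors used lie in $RC$. Thus

$$\prod_{i=1}^k\frac{2\lambda\delta_i}{W_i}\le\Big(\frac R\sigma\Big)^d. \tag{8}$$

Next we bound the contribution of one position $l$ of the basis to $W_i+\dots+W_k$. While this position holds $\sigma b_l$, it contributes at most $2\lambda kT\sigma=\delta_k-T\sigma$ in total. Suppose that it receives $z_j$ at a stage $j>i$. Then $z_j$ enters the sums $W_{j-1},\dots,W_{j'}$, where $j'$ is the stage of its removal, or $j'=i$ if it has not been removed by then. By (5), it contributes at most $\delta_{j'}-\delta_j$. These differences telescope to at most $\delta_i-\delta_k$. Summing over the $d$ positions, we obtain

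$$A_i:=dT\sigma+W_i+\dots+W_k\le d\,\delta_i\qquad(1\le i\le k).$$

Put $A_{k+1}=dT\sigma$ and $\rho_i=A_{i+1}/A_i\in(0,1)$. Then $W_i=(1-\rho_i)A_i\le d(1-\rho_i)\delta_i$. Define $\rho\in(0,1)$ by $\rho^k=\sigma/R$. Since $\delta_1\le RT$,

$$\prod_{i=1}^k\rho_i=\frac{A_{k+1}}{A_1}\ge\frac{T\sigma}{\delta_1}\ge\rho^k .$$

Two applications of the arithmetic–geometric mean inequality give

$$\Big(\prod_{i=1}^k(1-\rho_i)\Big)^{1/k}\le1-\frac1k\sum_{i=1}^k\rho_i\le1-\rho .$$

So (8) yields $2\lambda\rho^d\le d(1-\rho)$, that is, $\rho\le q_m$. Hence

$$\delta_k=(1+2\lambda k)TR\rho^k\le(1+2\lambda k)Rq_m^k\,T,$$

and (7) gives the estimate. If a dual solution exists, take $c=D$ and use Lemma 1.

Finally, write $q_m=e^{-y/d}$. Then $2\lambda=d(1-e^{-y/d})e^y\le ye^y$, so $y\ge\gamma$. Also $0.297e^{0.297}<0.4$. □

The next estimate does not involve the dimension. Its proof adapts Radzik's (1992) analysis of Newton's method for fractional programs, which follows the product of the gap and the slope.

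**THEOREM 2.** *Let $n\ge2$ and $\eta\ge0$ be such that every chain of length $n$ in $Y$ has $K_{ij}\ge\eta$ for some $i<j$. Consider a run with $\theta_k\ge\theta\ge0$ for all $k$, and suppose that $a=\lambda(\theta+\eta)>0$. Then*

$$\delta_k\le\omega(c)+Rc\,(1+a)^{-\lfloor(k-1)/(n-1)\rfloor}\qquad(k\ge1,\ c\ge0).$$

*In particular, if $Y$ has $(Q)$, then there is $q<1$, depending only on $Y$ and $\lambda$, such that $\delta_k=O(q^k)$ for every run on every problem with a dual solution.*

*Proof.* Let $\beta=a/(1+a)$ and

$$\varphi_j=\delta_jt_j^{-\beta}=\delta_j^{1-\beta}r_j^\beta\le\Phi:=\delta_1^{1-\beta}R^\beta .$$

If $i<j$ and $K_{ij}\ge\eta$, then (5) and the weighted arithmetic–geometric mean inequality give

$$\frac{\delta_i}{\delta_j}\ge1+a\frac{t_i}{t_j}\ge(1+a)\Big(\frac{t_i}{t_j}\Big)^\beta .$$

That is, $\varphi_i\ge(1+a)\varphi_j$. Consequently each interval $(\Phi(1+a)^{-l-1},\Phi(1+a)^{-l}]$, $l\ge0$, contains $\varphi_j$ for at most $n-1$ indices $j$.

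Put $N=\lfloor(k-1)/(n-1)\rfloor$. The first $N$ intervals account for at most $k-1$ indices, so some $j\le k$ has $\varphi_j\le\Phi(1+a)^{-N}$. Since $\delta_1\le RT_k$,

$$\delta_k\le\delta_j=\varphi_jt_j^\beta\le RT_k(1+a)^{-N}.$$

Now apply (7). The last assertion follows from Lemmas 1 and 2(a), with $\theta=0$ and $c=D$. □

**THEOREM 3.** *Let $Y$ have $(Q_\infty)$. Then $\delta_k\to0$ in every run. If a dual solution exists, then $\sum\delta_k<\infty$, $\delta_k=o(1/k)$, and $(u_k,c_k)$ has finite length and converges in norm to a dual solution. If no dual solution exists, then $c_k\to\infty$.*

*Proof.* Let $\delta=\lim\delta_k$. Suppose that $\delta>0$ or that a dual solution exists. In either case Lemma 1 provides $c$ with $\omega(c)\le\delta$. Then (6) gives $\lambda\sum_{i<j}t_iK_{ij}\le c$ for all $j$, and Lemma 3 gives $\sum t_k<\infty$. Since $\delta_k\le Rt_k$, we obtain $\sum\delta_k<\infty$. This excludes $\delta>0$. Since $\delta_k$ decreases, it also gives $k\delta_k\to0$.

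By (3), $\|u_{k+1}-u_k\|_*=\lambda t_k$ and $\lambda t_k\le c_{k+1}-c_k\le2\lambda t_k$. So whenever $\sum t_k<\infty$, the dual sequence has finite length and converges. Its limit solves $(P^*)$, because $H$ is upper semicontinuous. If there is no dual solution, it follows that $\sum t_k=\infty$, and hence $c_k\to\infty$. □

For compact problems, convergence of the values needs no assumption on the norm.

**THEOREM 4.** *If $(P)$ is compact, then $\delta_k\to0$ in every run, for every Banach space $Y$.*

*Proof.* Suppose that $\delta_k\ge\delta>0$ for all $k$, and choose $c>0$ with $\omega(c)\le\delta/2$. Then $t_k\ge\delta/R$, and $r_k\ge\delta/(2c)$ by (6). Since $f(S)$ is compact, there is an infinite set of indices on which $\|e_i-e_j\|\le1$, and hence $K_{ij}\ge1$. For any $i<j$ in this set, (5) gives $\delta_i-\delta_j\ge\lambda\delta^2/(2cR)$. This contradicts the convergence of $(\delta_k)$. □

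### 3.3. SHARPNESS OF THE ESTIMATES

In the problems constructed below, $S=\{\xi_0,\xi_1,\xi_2,\dots\}$, the only feasible point is $\xi_0$, and $f_0(\xi_0)=0$. Unless stated otherwise, we identify $\xi_0$ with $0\in\mathbb R$ and $\xi_j$ with $1/j$. The method starts from $(0,0)$. We construct the iterations with $0$ in place of $\bar H$, so that $g_k=-L(\cdot,u_k,c_k)$, and then check that $\bar H=0$.

**LEMMA 5.** *Suppose that in such a construction $f(\xi_j)\to0$, every $\xi_j$ with $j\ge1$ occurs among the $x_k$, and $\Sigma:=\sum t_k<\infty$. Then the problem is compact, $\bar H=0$, and a dual solution exists.*

*Proof.* If $x_k=\xi_j$, then $g_k(\xi_j)=t_k\|f(\xi_j)\|$. By (4),

$$0<-f_0(\xi_j)=g_1(\xi_j)\le(1+3\lambda)\Sigma\,\|f(\xi_j)\| .$$

Hence $f_0$ is continuous at $\xi_0$, and $H(0,(1+3\lambda)\Sigma)=0$. Also $H\le L(\xi_0,\cdot,\cdot)=0$ everywhere. □

Our first construction involves no tie-breaking, either in $x_k$ or in $v_k$.

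**THEOREM 5.** *In each of the following cases there is a compact problem with a dual solution on which the method, started from $(0,0)$ with $\varepsilon_k=\theta s_k$, has exactly one run, and this run has $\delta_k=q^k$.*

(a) *Either $Y$ is $\ell_1^N$ or $\ell_\infty^N$ with $N\ge2$, or $Y=\mathbb R$ and $N=2$. The number $q>0$ satisfies $1-2\lambda<q^N<(1+2\lambda)^{-1}$, and $\theta>0$ is sufficiently small.*

(b) *We have $0<\theta<1$ and $1-\lambda\theta<q<(1+\lambda\theta)^{-1}$, and $Y$ is $\ell_1^N$ or $\ell_\infty^N$ with $N$ sufficiently large.*

*Proof.* Put $\theta^\circ=0$ in case (a) and $\theta^\circ=\theta$ in case (b). For every $n\ge1$,

$$1+\lambda\big(n\theta^\circ+2\lfloor n/N\rfloor\big)<q^{-n},\qquad 1-\lambda\big(n\theta^\circ+2\lceil n/N\rceil\big)<q^n . \tag{9}$$

These follow from Bernoulli's inequality, except for the first one in case (b) with $n\ge N$. There we take $N$ so large that $1+3\lambda n<q^{-n}$ for all $n\ge N$.

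For each $\eta\in(0,1)$, the space $Y$ contains $N$ unit vectors that have unique norming functionals and satisfy $K_{ij}\le\eta$ for $i\ne j$:

- In $\ell_\infty^N$, let the $i$th vector have $i$th coordinate $1$ and all other coordinates $-1+\eta$.
- In $\ell_1^N$, let it have $i$th coordinate $1-\eta/2$ and all other coordinates $-\eta/(2N-2)$.
- In $\mathbb R$, take $1$ and $-1$.

Repeat these pairs with period $N$ to obtain an infinite chain.

Take $\tau\in[\sqrt q,1)$ and prescribe $\delta_k=q^k$, $t_k=\tau^k$ and $r_k=(q/\tau)^k$. These data determine $(u_k,c_k)$ through (3). Put $f(\xi_j)=r_je_j$, and define $f_0(\xi_j)$ by requiring $g_j(\xi_j)=q^j$. By (4),

$$q^{-j}g_{j-n}(\xi_j)\le1+\lambda\tau^{-n}\big(n(\theta+\eta)+2\lfloor n/N\rfloor\big)\qquad(1\le n<j), \tag{10}$$

$$q^{-j}g_{j+n}(\xi_j)\le1-\lambda\tau^{n}\big(n\theta+2\lceil n/N\rceil\big)\qquad(n\ge1). \tag{11}$$

Fix $n_0$ such that $2\lambda\lceil n_0/N\rceil>1$ and $1+4\lambda nq^{-n/2}<q^{-n}$ for all $n\ge n_0$. Take $(\tau,\eta,\theta)$ close to $(1,0,\theta^\circ)$. By (9), for $n\le n_0$ the right sides of (10) and (11) are then smaller than $q^{-n}$ and $q^n$, respectively. In addition, the right side of (11) is negative for $n=n_0$.

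For $n>n_0$, the right side of (10) is smaller than $q^{-n}$ by the choice of $n_0$, and $g_{j+n}(\xi_j)\le g_{j+n_0}(\xi_j)<0$.

Thus $g_k(\xi_j)<q^k=g_k(\xi_k)$ for all $j\ne k$. So $\xi_k$ is the unique solution of the $k$th subproblem, and Lemma 5 completes the proof. □

**THEOREM 6.** *Suppose that $Y$ fails $(Q)$, and let $a_k>0$ tend to $0$. Then some compact problem with a dual solution has a run with $\delta_k\ge a_k/k$ for infinitely many $k$.*

*Proof.* Put $\mu=1-5\lambda/2\in(0,1)$ and $\kappa=(1-2\lambda)^{-1}>1$, so that $\kappa\mu<1$. By (4), we always have $g_{k+1}(x_k)\le\delta_k/\kappa$, and $g_{k+1}(x_k)=\mu\delta_k$ if $\theta_k=\frac12$.

We build finite sets $S_0\subset S_1\subset\cdots$, each with a run. From some iteration $k_b$ on, the run on $S_b$ will use a single point and $\theta_k=\frac12$. For $S_0$, take $\xi_0$ and one point with $\|f\|=1$ and $f_0=-1$, and let $k_0=1$.

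*The extension.* Let $b\geq1$, and let the run on $S_{b-1}$ be given. Its tail is geometric, so there is $\Gamma$ with $\sum_{i\ge k}t_i\le\Gamma\delta_k$ for all $k$. Choose $\rho\in(0,2^{-b}]$ such that $3\lambda\rho\Gamma\le1-\kappa\mu$ and $\rho\le\|f(x)\|$ for all infeasible $x\in S_{b-1}$. Then choose $N>k_{b-1}$ so large that

$$\Delta:=\delta_N\le2^{-b}\rho\qquad\text{and}\qquad a_k\le2^{-b}\rho\ \text{ for all }k\ge N .$$

Put $n=\lceil2^{-b}\rho/\Delta\rceil$. Pick numbers $\kappa\Delta>\gamma_0>\dots>\gamma_n>\Delta$, and then $\eta\in(0,1)$ with

$$2\lambda\eta n\kappa\Delta<\min_{1\le j\le n}(\gamma_{j-1}-\gamma_j).$$

By Lemma 2(a), there is a chain $(\hat e_j,\hat v_j)_{j=0}^n$ with $1+\langle\hat e_j,\hat v_i\rangle\le\eta$ for $i<j$. Form $S_b$ by adding points $\zeta_0,\dots,\zeta_n$ with

$$f(\zeta_j)=\rho\,\hat e_j\quad(j<n),\qquad f(\zeta_n)=\tfrac12\lambda\rho\,\hat e_n .$$

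The new run keeps the iterations $k<N$. At iteration $N+j$, for $0\le j<n$, it uses $\zeta_j$ and $\hat v_j$, with $\theta_{N+j}=\eta$ and gap $\gamma_j$. From $k_b=N+n$ on, it uses $\zeta_n$ and $\hat v_n$ with $\theta_k=\frac12$. These prescriptions determine the dual points up to index $N+n$. We define $f_0(\zeta_j)$ by requiring $g_{N+j}(\zeta_j)=\gamma_j$ for $0\le j\le n$.

*Verification.* We must check that each prescribed point maximizes $g_k$ over $S_b$. For $0\le i<j\le n$, (4) gives

$$g_{N+i}(\zeta_j)\le\gamma_j+2\lambda\eta n\kappa\Delta<\gamma_i . \tag{12}$$

In particular, $g_N(\zeta_j)<\kappa\Delta$ for all $j$.

If $k<N$, then $\Delta=\mu\delta_{N-1}\le\mu\delta_k$. Therefore

$$g_k(\zeta_j)\le\kappa\Delta+3\lambda\rho\Gamma\delta_k\le\delta_k ,$$

and the old iterations remain valid.

Let $k=N+i$ with $0\le i\le n$. The old points have $g_k\le\Delta<\gamma_i$. The points $\zeta_j$ with $j<i$ have $g_k\le\gamma_j/\kappa<\Delta$. The points $\zeta_j$ with $j>i$ are covered by (12).

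Finally, iteration $k_b$ has $t_{k_b}=2\gamma_n/(\lambda\rho)$. At every infeasible point other than $\zeta_n$, it lowers $g$ by at least $\frac12\lambda t_{k_b}\rho=\gamma_n$. From then on, $\zeta_n$ is the only point with $g_k>0$. So we have a run of the required form. It satisfies

$$\delta_{k_b}>\Delta\ge\frac{2^{-b}\rho}{n}\ge\frac{a_{k_b}}{k_b},\qquad \sum_{k\ge N}t_k\le\frac{n\kappa\Delta}{\rho}+\frac{2\kappa\Delta}{\lambda\rho(1-\mu)}\le C_\lambda2^{-b},$$

where $C_\lambda$ depends only on $\lambda$.

*The limit.* Later extensions do not change the iterations $k\le k_b$. The runs therefore stabilize to a sequence in which each $x_k$ maximizes $g_k$ over $S=\bigcup_bS_b$. This sequence uses every infeasible point and has $\sum t_k<\infty$. The points added at stage $b$ have $\|f\|\le2^{-b}$. Lemma 5 now applies. □

**THEOREM 7.** *Suppose that $Y$ fails $(Q_\infty)$.*

(a) *For every positive sequence $a_k\to0$, some compact problem with a dual solution has a run with $\delta_k\ge a_k$ for all $k$ and $c_k\to\infty$.*

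(b) *Some problem with closed $S\subset\mathbb R$, bounded continuous data, zero duality gap, and primal and dual solutions has a run with $\delta_k\ge1$ for all $k$.*

*Proof.* Let $(b_j)$ be positive and strictly decreasing, and choose $\tau_j>0$ with $(1+\tau_j)b_{j+1}<b_j$. Take the chain of Lemma 2(b). By a diagonal argument, we may assume that $\lim_jK_{ij}$ exists for each $i$. Selecting successive indices sufficiently large, we obtain a subchain $(\hat e_j,\hat v_j)$ whose numbers $\hat K_{ij}=1+\langle\hat e_j,\hat v_i\rangle$ satisfy

$$\hat K_{ij}\le2^{-i-1}\quad(i<j),\qquad \sum_{i<j}|\hat K_{ij}-\hat K_{il}|\le\tau_j\quad(j<l). \tag{13}$$

Put $f(\xi_j)=b_j\hat e_j$ and $f_0(\xi_j)=-b_j$. Then $L(\cdot,0,1)\equiv0$, so $\bar H=0=\inf P$ and $(0,1)$ is a dual solution. Apply the method with $\theta_k=2^{-k-1}$, choosing $v_k=\hat v_i$ whenever $x_k=\xi_i$. Let $G_k(l)=g_k(\xi_l)/b_l$, so that $G_1(l)=1$.

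Suppose, by induction, that the first $k-1$ iterations are defined and have used exactly the points $\xi_1,\dots,\xi_{j-1}$, where $j\le k$. An iteration $h$ that uses $\xi_i$ has $t_h=G_h(i)\le1$ and $G_{h+1}(i)\le(1-2\lambda)t_h$. Since $G_h(i)$ decreases in $h$, the sum $p_i$ of the numbers $\lambda t_h$ over these iterations is at most $\lambda\sum_{\nu\ge0}(1-2\lambda)^\nu=\frac12$.

By (4) and (13), for $l\ge j$,

$$G_k(l)=1-\lambda\sum_{h<k}\theta_ht_h-\sum_{i<j}p_i\hat K_{il}\ge1-\frac\lambda2-\frac14\ge\frac12 .$$

For $l>j$, the same formula and (13) give $G_k(l)\le G_k(j)+\tau_j/2\le(1+\tau_j)G_k(j)$. Hence $g_k(\xi_l)<g_k(\xi_j)$. So the maximum of $g_k$ is attained, and only among $\xi_1,\dots,\xi_j$. This continues the induction and shows that

$$\delta_k\ge b_j/2\ge b_k/2 . \tag{14}$$

For (a), choose $b_k\to0$ with $b_k\ge2a_k$. The problem is then compact, so $\delta_k\to0$ by Theorem 4. By (14), every $\xi_j$ with $j\ge1$ is eventually used. Its first use has $t_k\ge\frac12$, and therefore $c_k\to\infty$.

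For (b), take $b_j=2+1/j$ and identify $\xi_j$ with the integer $j$. □

## 4. Summary of the results

**THEOREM 8.** *Let $Y\neq\{0\}$ be a real Banach space and let $0<\lambda<2/5$. Exactly one of the following holds.*

(I) *$Y$ has $(Q)$. There is $q<1$ such that $\delta_k=O(q^k)$ for every run on every problem with a dual solution.*

(II) *$Y$ has $(Q_\infty)$ but not $(Q)$. Every run on a problem with a dual solution has $\delta_k=o(1/k)$. For no positive sequence $a_k\to0$ do all runs on compact problems with a dual solution satisfy $\delta_k=O(a_k/k)$.*

(III) *$Y$ fails $(Q_\infty)$. Every run on a compact problem has $\delta_k\to0$. For no positive sequence $a_k\to0$ do all runs on compact problems with a dual solution satisfy $\delta_k=O(a_k)$.*

*All three cases occur. Moreover, $(Q_\infty)$ is necessary and sufficient for $\delta_k\to0$ in all runs on all problems. It is also necessary and sufficient for the convergence of $(u_k,c_k)$ in all runs on problems with a dual solution.*

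*Proof.* The positive assertions are Theorems 2–4. The negative ones follow from Theorems 6 and 7, applied with $\sqrt{a_k}$ in place of $a_k$. Examples 1–3 provide spaces of each type. □

**REMARK 1.** Let $q(Y)$ be the supremum of $\limsup\delta_k^{1/k}$ over all runs on problems with a dual solution, for Gasimov's value $\lambda=1/5$. Theorems 1 and 5(a) give

$$e^{-0.337/m}<(5/7)^{1/m}\le q(Y)\le q_m<e^{-0.297/(m+1)}\qquad(Y=\ell_1^m\text{ or }\ell_\infty^m,\ m\ge2).$$

So the worst-case asymptotic number of iterations per correct digit is of exact order $m$ for these norms, and no norm has a larger order. We have not closed the gap between the two constants. For a single constraint, Theorems 2 and 5(a) give the exact value $q(\mathbb R)=\sqrt{5/7}$.

**REMARK 2.** Theorems 6 and 7 use the freedom in (2) to let $\varepsilon_k/s_k$ approach zero, and they prescribe the choices of $x_k$ or $v_k$ where needed. The first feature is unavoidable. Suppose that $\varepsilon_k\ge\theta s_k$ for a fixed $\theta\in(0,1)$ and that a dual solution exists. Theorem 2 with $n=2$ and $\eta=0$ then gives $\delta_k\le RD(1+\lambda\theta)^{-(k-1)}$ in every Banach space. By Theorem 5(b), no smaller ratio is valid for all spaces.

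**REMARK 3.** The proofs of Theorems 1–4 use the stepsize only through Lemma 4 and the comparability of the step lengths with $t_k$. These theorems therefore remain true for $\lambda\delta_k/r_k^2\le s_k\le\Lambda\delta_k/r_k^2$, with any fixed $0<\lambda\le\Lambda$.

**REMARK 4.** The points $x_k$ need not approach a solution of $(P)$, and Burachik et al. (2006) use an auxiliary primal sequence for this reason. Our estimates pass to a sequence of that kind. Let $\beta>0$ satisfy $c_1+\beta\ge\|u_1\|_*$, and suppose that $\tilde x_k$ minimizes $L(\cdot,u_k,c_k+\beta)$. Then

$$H(u_k,c_k)+\beta\|f(\tilde x_k)\|\le L(\tilde x_k,u_k,c_k+\beta)\le\bar H ,$$

so $\|f(\tilde x_k)\|\le\delta_k/\beta$. Since $c_k-\|u_k\|_*$ is increasing by (3), we also have $f_0(\tilde x_k)\le\bar H\le\inf P$.
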